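\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Stable localization of a source in a planar network\\ with three sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inverse source problem for the wave equation on a known network.
If the network is planar and 3-connected, records at three nodes of one face
determine the position and the signal of a nonzero source. Our main results
concern stability, for noise measured in $L^1$ and signals of finite duration
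whose integral has modulus at least one. In a 3-connected graph, three nodes
tolerate a positive noise level for all conductances if and only if the graph
is planar and they lie on a face; two nodes never do. If moreover the degrees,
the face sizes, the conductances and their inverses are bounded, the critical
noise level lies between $e^{-CR}$ and $Ce^{-R/C}$, where $R$ is the largest
effective resistance between two nodes. A non-iterative algorithm attains this
level up to a constant factor. On an $n\times n$ grid with conductances bounded
above and below, $5k$ consecutive boundary nodes locate $k$ sources at distance
at least $50k$ from each other and from the boundary, with noise amplification
at most $(n/k)^{Ck}$.
\end{abstract}

\section{Introduction}

Near equilibrium, electrical grids, pipe systems and mechanical lattices obey a
wave equation on a graph. A faulty component acts on such a system as a source,
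placed at an unknown node and emitting an unknown signal. Since few nodes carry
instruments, one needs to know how many sensors are required, where to put them,
and how accurate they must be when the network is large.

Caputo, Hamdi and Knippel \cite{CHK} proved that two nodes determine one source
if they form a strategic set and a family of minors of a shifted Laplacian does
not vanish. They showed that a joint, that is a cut vertex, can make these minors
vanish, and they left identification on large networks as a challenge. For
several sources, Caputo and Hamdi \cite{CH} obtained uniqueness with observation
sets containing at least half of the nodes. Kahl, Weber and Kschischo \cite{KWK}
gave a criterion in terms of disjoint paths, which is structural and thus concerns
generic coefficients. Moradifam and Waite \cite{MW} studied the related recovery
of initial states and wave speeds. We know of no earlier result that determines
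how the noise tolerance of a fixed number of sensors depends on the size and the
shape of a heterogeneous network.

Here we determine this dependence for planar networks of bounded local geometry.
We measure stability by the \emph{margin}: the smallest $L^1$ distance between
the records of two sources at different nodes, over signals of finite duration
whose integral has modulus at least one. Our results are the following.
\begin{enumerate}
\item In a 3-connected graph, three nodes have a positive margin for all
conductances exactly when the graph is planar and they lie on one face. No two
nodes have this property (Theorem \ref{th:char}).
\item Suppose in addition that the degrees, the face sizes, the conductances and
their inverses are bounded. Then the margin lies between $e^{-CR}$ and
$Ce^{-R/C}$, where $R$ is the resistance diameter (Theorem \ref{th:main}). The
number of digits needed to find the exact source node is thus of order $R$. It
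is logarithmic in the size for a two-dimensional mesh, however irregular its
conductances are. Two linear systems and three time integrals achieve this
(Theorem \ref{th:alg}).
\item On an $n\times n$ grid with conductances bounded above and below, $5k$
consecutive boundary nodes locate $k$ sources lying at distance at least $50k$
from each other and from the boundary. The noise is amplified by at most
$(n/k)^{Ck}$, and the exponent must grow linearly with $k$
(Theorem \ref{th:grid} and Remark \ref{rk:sharp}).
\end{enumerate}

We first reduce the problem to zero frequency, as is done in the continuum in
\cite{Mor}. The records then give the position of the source in Tutte's spring
drawing of the network \cite{Tutte}. When the sensors bound a triangular face,
the mere positivity of the margin is therefore a consequence of Tutte's theorem.
The difficulty is quantitative. For triangulations with $N$ nodes, Di Battista and
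Frati \cite{DF} proved a lower bound on the resolution of the drawing which is
exponential in $N$ and optimal in the worst case. Under the boundedness
assumptions above, we determine the distance between the closest nodes of the
drawing for each network (Corollary \ref{cor:tutte}).

The main tool is an inequality of propagation of smallness for potentials with
few poles (Theorem \ref{th:prop}). Its topological input, that planarity limits
the contacts between positive and negative sets, is the idea behind Tutte's
theorem. It is used quantitatively in \cite{DF} and by Bou-Rabee, Cooperman and
Ganguly \cite{BCG}, and Step 2 of our proof adapts an observation found in both
papers. Their bounds are exponential in a number of nodes or in a radius. We
reach the resistance by an area estimate, proved by sampling lines of current.
In the continuum, estimates of this kind come from complex analysis and
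quasiconformal mappings \cite{AN,NPS}. Jonasson and Schramm \cite{JS} related
effective resistance to the radii of circle packings in a similar spirit.

Section 2 describes the model and states the inequality, whose proof is in the
appendix. Section 3 carries out the reduction to zero frequency. Sections 4 and 5
treat identifiability and stability. Section 6 gives the algorithm, and section 7
concludes.

\section{Mathematical modelling and technical results}

A network is a connected simple graph $G=(V,E)$ with $N$ nodes and conductances
$c_{xy}=c_{yx}>0$ on its edges. Its Laplacian is
$$\Delta u(x)=\sum_{y\sim x}c_{xy}\big(u(y)-u(x)\big),$$
with eigenvalues $0=-\omega_1^2>-\omega_2^2\ge\dots\ge-\omega_N^2$. As in
\cite{CHK}, the network and the initial state are known. After subtracting the
free evolution, the state $X=(X_x)_{x\in V}$ solves
\begin{equation}\label{weq}
\ddot X-\Delta X=F(t),\qquad X(0)=\dot X(0)=0 .
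\end{equation}
A source at the node $s$ corresponds to $F=\lambda(t)e_s$, where $e_s$ is the
indicator vector of $s$. We record $X_o$ for $o$ in a set $O$ of at least two
observation nodes, one of which is denoted by $o_0$. For stability we use the
admissible set
$$\mathcal A=\Big\{\lambda\in L^2(0,\infty):\ \lambda=0\ \mbox{after some time }T^0,\
\Big|\int\lambda\Big|\ge1\Big\}.$$

\begin{definition}
The \emph{margin} of $O$ is
$$\eps^*=\inf\ \max_{o\in O}\|X_o-X'_o\|_{L^1(0,\infty)},$$
where $X$ and $X'$ are generated by $\lambda e_s$ and $\lambda'e_{s'}$, and the
infimum is over $s\ne s'$ and $\lambda,\lambda'\in\mathcal A$.
\end{definition}

Records with errors below $\eps^*/2$ determine the source node. If larger errors
are allowed, two sources at different nodes can produce the same data, so no
method can always succeed.

\begin{definition}
Let $\kappa\ge3$. A network is \emph{$\kappa$-bounded} if its degrees are at most
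$\kappa$ and $\kappa^{-1}\le c_{xy}\le\kappa$ on every edge. A
\emph{$\kappa$-mesh} is a $\kappa$-bounded 3-connected plane network all of whose
faces have at most $\kappa$ edges.
\end{definition}

Throughout, $C$ denotes positive constants depending only on $\kappa$. For an edge
$e=xy$ we write $|\nabla u(e)|=|u(x)-u(y)|$. The \emph{poles} of $u$ are the nodes
where $\Delta u\ne0$. We write $R(x,y)$ for the effective resistance and
$R=\max_{x,y}R(x,y)$ for the resistance diameter. We use three standard facts
\cite{LP}.
\begin{itemize}
\item If $u$ is not constant, each component of a set $\{u>a\}$ or $\{u\ge a\}$
contains a pole. The same holds with the inequalities reversed.
\item The current $i(e)=c_e|\nabla u(e)|$ is a weighted sum of paths, called
\emph{lines of current}. Each runs from a node where $-\Delta u>0$ to a node where
$-\Delta u<0$, and $u$ decreases strictly along it. The weights of the lines
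through $e$ add up to $i(e)$.
\item If $-\Delta u=e_x-e_y$, the weights add up to one, and $R(x,y)$ equals both
$u(x)-u(y)=\max u-\min u$ and the energy $\sum_e c_e|\nabla u(e)|^2$. The
resistance is a metric. In a $\kappa$-bounded network,
$\kappa^{-2}\le R(x,y)\le\kappa\,{\rm dist}(x,y)$ for $x\ne y$.
\end{itemize}

All our lower bounds come from the following result.

\begin{theorem}\label{th:prop}
Let $G$ be a $\kappa$-bounded plane network, let $O$ be a set of nodes on one face,
and let $u$ have at most $m$ poles, $m\ge2$. Let $\gamma$ be a random path from $O$
to a set of nodes $B$, and put $\theta(x)=\mathbb P(x\in\gamma)$. Assume that, for
some $\eta\in(0,1)$,
$$\theta(x)\le\frac{1-\eta}{2m-2}\qquad\mbox{for all }x\notin B .$$
Then
\begin{equation}\label{prop}
\min_B|u|\le2\exp\Big(\frac{Cm}{\eta^2}\sum_{x\notin B}\theta(x)^2\Big)\max_O|u| .
\end{equation}
\end{theorem}

\noindent{\bf Proof.} See the appendix.

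\section{Adjoint problem}

Let $\one$ be the constant vector. For $o\in O$, let $g_o$ solve the adjoint problem
\begin{equation}\label{adj}
-\Delta g_o=e_o-e_{o_0},\qquad \langle g_o,\one\rangle=0 .
\end{equation}
Thus $g_{o_0}=0$ and $|g_o|\le R(o,o_0)$. Since $\Delta$ is symmetric,
\begin{equation}\label{recip}
-\Delta u=w\quad\Longrightarrow\quad u(o)-u(o_0)=\langle g_o,w\rangle .
\end{equation}
We define
$$\Psi(x)=\big(g_o(x)\big)_{o\in O\setminus\{o_0\}},\qquad
\delta=\min_{s\ne s'}\|\Psi(s)-\Psi(s')\|_\infty .$$

To extract $\Psi(s)$ from the records, we use a test function that filters out the
free oscillations. Let $\nu\ge2$ be an integer, let $\tau\ge6\nu/\omega_2$ and
$T=T^0+\tau$. Let $\phi$ be the $\nu$-fold convolution of the uniform density on an
interval of length $\tau/\nu$, translated so that its support is $[T^0,T]$. Put
$\chi(t)=\int_t^\infty\phi$. Then $0\le\chi\le1$, $\chi=1$ on $[0,T^0]$, and
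\begin{equation}\label{window}
|\dot\phi|\le\Big(\frac\nu\tau\Big)^2,\qquad
\Big|\int\phi(t)e^{i\omega t}dt\Big|\le\Big(\frac{2\nu}{\omega\tau}\Big)^\nu\le e^{-\nu}
\quad\mbox{for }\omega\ge\omega_2 .
\end{equation}

\begin{lemma}\label{lem:adj}
Assume that $F$ vanishes after $T^0$ and that $\int\|F\|_2\,dt\le A$. Put
$f=\int F\,dt$ and $\Lambda=\langle f,\one\rangle$. Then, for $o\in O$,
$$\Big|\int_0^T\chi\,(X_o-X_{o_0})-\langle g_o,f\rangle\Big|\le\|g_o\|_2Ae^{-\nu},
\qquad
\Big|N\int_0^T\dot\phi\,X_{o_0}+\Lambda\Big|\le NAe^{-\nu}.$$
\end{lemma}

\begin{proof}
Set $\bar X=\int\chi X$ and $Y=\int\phi\dot X=-\int\dot\phi X$. Multiplying
\eqref{weq} by $\chi$ and integrating by parts gives $-\Delta\bar X=f-Y$. For
$t\ge T^0$,
$$\dot X(t)=\int_0^{T^0}\cos\big((t-t')\sqrt{-\Delta}\big)F(t')\,dt' .$$
By \eqref{window}, it follows that $Y=\frac\Lambda N\one+\xi$ with
$\|\xi\|_2\le Ae^{-\nu}$. This gives the second inequality. The first follows from
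\eqref{recip} and $\langle g_o,\one\rangle=0$.
\end{proof}

For slowly varying signals, the records contain essentially nothing more.

\begin{lemma}\label{lem:slow}
Let $w\ne0$ satisfy $\langle w,\one\rangle=0$. There are smooth forcings $F^\tau$,
of finite duration and acting only on the support of $w$, such that
$\int F^\tau=w$ and, as $\tau\to\infty$,
$$\int|F^\tau_x|\to|w_x|\quad(x\in V),\qquad
\|X_o\|_{L^1(0,\infty)}\to|\langle g_o,w\rangle|\quad(o\in O).$$
\end{lemma}

\begin{proof}
Let $u$ be the solution of $-\Delta u=w$ with mean zero, let $a=u(o_0)$, and choose
$y$ with $w_y\ne0$. Put $p(z)=\prod_{j\ge2}(1+z/\omega_j^2)$ and
$$W(z)=p(z)(z-\Delta)^{-1}(w-Naz\,e_y).$$
The component of $W$ along the constants is $-ap(z)\one$, and $p$ cancels the poles
of the other components. Hence $W$ is a polynomial, and $W(0)=u-a\one$.

Let $\beta$ be a smooth probability density supported in $(0,1)$, and let
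$\beta_\tau(t)=\tau^{-1}\beta(t/\tau)$. The forcing
$F^\tau=p(\partial_t^2)(w-Na\,e_y\partial_t^2)\beta_\tau$ generates the state
$X=W(\partial_t^2)\beta_\tau$. All derivatives of $\beta_\tau$ have integral zero
and tend to zero in $L^1$. We conclude by \eqref{recip}.
\end{proof}

\begin{proposition}\label{prop:margin}
For every network and every $O$, we have $\delta/2\le\eps^*\le\delta$.
\end{proposition}

\begin{proof}
The upper bound is Lemma \ref{lem:slow} with $w=e_s-e_{s'}$. For the lower bound,
suppose that the records of $F=\lambda e_s-\lambda'e_{s'}$ have $L^1$ norms at most
$\eps<\infty$. Apply Lemma \ref{lem:adj} with $\tau=\nu^2$ and let $\nu\to\infty$.
The second inequality gives $\int\lambda=\int\lambda'$. The first then gives
$|\int\lambda|\,|g_o(s)-g_o(s')|\le2\eps$ for all $o$. Thus $\delta\le2\eps$.
\end{proof}

\section{Identifiability}

\subsection{Identifiability of the source}

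Uniqueness at zero frequency implies uniqueness for all signals, whatever their
mean, and for all observation times.

\begin{proposition}\label{prop:unique}
Let $\Sigma\subset V$. Assume that $w=0$ is the only vector supported on $\Sigma$
with $\langle w,\one\rangle=0$ and $\langle g_o,w\rangle=0$ for all $o\in O$. Let
$T>0$, and let $F\in L^2(0,T;\mathbb R^V)$ act only on $\Sigma$. If $X_o=0$ on
$(0,T)$ for all $o\in O$, then $F=0$.
\end{proposition}

\begin{proof}
Let $\mathcal G(z)=(z-\Delta)^{-1}$. As $z\to0$, we have
$z\mathcal G_{o_0x}\to1/N$ and $\mathcal G_{ox}-\mathcal G_{o_0x}\to g_o(x)$. By the
assumption, the $O\times\Sigma$ block of $\mathcal G$ therefore has a minor of order
$|\Sigma|$ which is not identically zero.

We have $X=h*F$, where $h$ has Laplace transform $\mathcal G(\zeta^2)$. Let $D$ be
the corresponding minor of $h$, with convolution as the product. It is analytic in
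$t$ and not identically zero. Cramer's rule gives $D*F_x=0$ on $(0,T)$ for
$x\in\Sigma$. By Titchmarsh's theorem \cite{Tit}, if a convolution of two integrable
functions vanishes on $(0,T)$, they vanish on intervals $(0,T_1)$ and $(0,T_2)$ with
$T_1+T_2\ge T$. Hence $F_x=0$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $O$ consist of three nodes on one face of a $\kappa$-bounded plane network.
Assume that each $b\notin O$ is joined to $O$ by a random path with
$\theta(x)\le1/3$ for $x\ne b$ and $\sum_{x\ne b}\theta(x)^2\le\Theta$. Then
$\delta\ge e^{-C\Theta}/(4\kappa^2)$.
\end{lemma}

\begin{proof}
Let $-\Delta u=e_s-e_{s'}$ and $u(o_0)=0$. By \eqref{recip},
$\max_O|u|=\|\Psi(s)-\Psi(s')\|_\infty$. Since $u(s)-u(s')\ge\kappa^{-2}$, one of the
nodes $s,s'$, say $b$, satisfies $|u(b)|\ge1/(2\kappa^2)$. If $b\in O$ we are done.
Otherwise we apply Theorem \ref{th:prop} with $B=\{b\}$, $m=2$ and $\eta=1/3$.
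\end{proof}

\begin{theorem}\label{th:ident}
Let $O$ consist of three nodes on one face of a 3-connected plane network with
arbitrary positive conductances. Then $\delta>0$. Moreover, for every $T>0$, the
records on $(0,T)$ determine the position $s$ and the signal
$\lambda\in L^2(0,T)\setminus\{0\}$ of a source.
\end{theorem}

\begin{proof}
The network is $\kappa$-bounded for some $\kappa$. By Menger's theorem, each
$b\notin O$ is joined to $O$ by three paths that share only $b$. We choose one of
them uniformly, and Lemma \ref{lem:three} gives $\delta>0$. Proposition
\ref{prop:unique} then applies to every set $\Sigma$ of at most two nodes, hence to
the difference of two sources.
\end{proof}

\subsection{Appropriate observation nodes}

A 3-connected graph has no joint, so the obstruction of \cite{CHK} is absent. There
remains an obstruction to stability, and it is topological.

\begin{theorem}\label{th:char}
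Let $G$ be a 3-connected graph and let $O$ contain two or three nodes. The margin of
$O$ is positive for every choice of positive conductances if and only if $|O|=3$ and
$G$ has a plane drawing with $O$ on one face.
\end{theorem}

\begin{proof}
The condition is sufficient by Theorem \ref{th:ident} and Proposition
\ref{prop:margin}. Suppose that it fails, and write $O=\{o_0,\dots,o_j\}$ with
$j\in\{1,2\}$. Then $G$ has a subgraph $H$ consisting of
\begin{itemize}
\item internally disjoint paths $P_0,\dots,P_j$ between two nodes $s\ne s'$, with an
inner node $b_i$ on each $P_i$;
\item disjoint paths $Q_0,\dots,Q_j$, possibly of length zero, where $Q_i$ joins
$b_i$ to $o_i$ and meets $P_0\cup\dots\cup P_j$ only at $b_i$.
\end{itemize}
For $j=2$, such a subgraph is called a tripod. Its existence is the tripod theorem
\cite[Section 3]{RST}: a 3-connected graph either contains a tripod on three given
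nodes, or can be drawn in a disc with these nodes on the boundary. For $j=1$, take
three internally disjoint paths from $o_0$ to $o_1$. Two of them have inner nodes
$s$ and $s'$, and we let $H$ be the cycle that they form.

Let $\alpha_0=1/2$ and $\alpha=(\alpha_1,\dots,\alpha_j)\in[1/4,3/4]^j$. On $P_i$,
distribute the resistance $1-\alpha_i$ equally over the edges from $s$ to $b_i$, and
the resistance $\alpha_i$ equally over the edges from $b_i$ to $s'$. Give conductance
$1$ to the edges of the $Q_i$, and a small conductance $\eta>0$ to the edges outside
$H$.

Let $v$ be harmonic outside $\{s,s'\}$, with $v(s)=1$ and $v(s')=0$. Since
$0\le v\le1$, it satisfies the equations of the network $H$ up to errors $O(\eta)$.
Therefore $v(o_i)=\alpha_i+O(\eta)$, uniformly in $\alpha$. For small $\eta$, the
continuous map
$$\alpha\longmapsto\big(\alpha_i-v(o_i)+v(o_0)\big)_{1\le i\le j}$$
thus sends $[1/4,3/4]^j$ into itself. At a fixed point, which exists by Brouwer's
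theorem, $v$ is constant on $O$. Since $-\Delta v$ is a nonzero multiple of
$e_s-e_{s'}$, \eqref{recip} gives $\Psi(s)=\Psi(s')$. Hence $\eps^*=0$.
\end{proof}

\section{Stability}

\subsection{One source}

We can now prove our main result.

\begin{theorem}\label{th:main}
Let $O$ consist of three nodes on one face of a $\kappa$-mesh with resistance
diameter $R$. Then
$$e^{-CR}\le\eps^*\le Ce^{-R/C},$$
where $C$ depends only on $\kappa$. The same bounds hold for $\delta$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:margin} it is enough to estimate $\delta$. Since
$R\ge\kappa^{-2}$, constant factors can be absorbed into $e^{-CR}$.

\medskip\noindent{\it Lower bound.} Fix $b\notin O$. Let $\gamma_0$ be a line of the
unit current from $b$ to $o_0$, chosen at random according to its weight. It uses the
edge $e$ with probability $i(e)$, so
\begin{equation}\label{thomson}
\sum_x\mathbb P(x\in\gamma_0)^2\le2\kappa\sum_ei(e)^2\le2\kappa^2R .
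\end{equation}
Let $H$ be the union of the boundaries of all faces incident to a node of $\gamma_0$.
We claim that $H$ contains three paths from $b$ to $O$ sharing only $b$. By Menger's
theorem, it suffices to join $b$ to $O$ in $H\setminus Y$ whenever $|Y|\le2$ and
$b\notin Y$.

Since $G$ is 3-connected, the boundaries of the faces around a node $x$ form, after
removal of $x$, a cycle $\Gamma_x$ through all neighbours of $x$. For $x\in\gamma_0$,
put $D_x=\{x\}$ if $x\notin Y$, and $D_x=\Gamma_x\setminus Y$ if $x\in Y$. In the
second case at most one node is removed from the cycle, so $D_x$ is connected. Let
$x,x'$ be consecutive on $\gamma_0$.
\begin{itemize}
\item If neither is in $Y$, then $D_x$ and $D_{x'}$ are adjacent.
\item If only $x$ is in $Y$, then $x'\in D_x$, and symmetrically.
\item If both are in $Y$, then $D_x$ and $D_{x'}$ share a third node of a face
containing the edge $xx'$.
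\end{itemize}
Finally, $D_{o_0}$ meets $O$, because $\Gamma_{o_0}$ contains the other two sensors.
This proves the claim.

Let $\gamma$ be one of the three paths, chosen uniformly. For $x\ne b$ we have
$\theta(x)\le\frac13\mathbb P(x\in H)$. Moreover, $x\in H$ requires $\gamma_0$ to visit
one of the at most $\kappa^2$ nodes that share a face with $x$. By \eqref{thomson} and
the Cauchy--Schwarz inequality, $\sum_{x\ne b}\theta(x)^2\le CR$. Lemma
\ref{lem:three} gives the lower bound.

\medskip\noindent{\it Upper bound.} We use the hole-filling argument of elliptic
regularity theory \cite{Wid}. Choose $s$ with $R_0:=R(s,o_0)\ge R/2$. Let
$-\Delta\psi=e_s-e_{o_0}$ and $\psi(o_0)=0$, so that $\psi(s)=R_0$. The currents of
$\psi$ are at most one. Hence $|\nabla\psi|\le\kappa$, the oscillation of $\psi$ on
each face is at most $\kappa^2$, and $\psi\le\kappa^2$ on $O$. Fix $o\in O$, write
$g=g_o$, and put
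$$\Omega_a=\{\psi>a\},\qquad \mathcal E(a)=\sum_{e\subset\Omega_a}c_e|\nabla g(e)|^2 .$$
The function $\mathcal E$ is nonincreasing and bounded by $R(o,o_0)\le\kappa^2$.

Let $\kappa^2\le a<R_0$. Both $\Omega_a$ and its complement are connected, so the
edges between them are dual to a cycle. Consequently the faces having nodes on both
sides have boundaries with a connected union. Let $\ell(a)$ be the sum, over these
faces, of $|\nabla g|$ along their boundaries, and let $g_*$ be the value of $g$ at one
of their nodes. Since $g$ is harmonic in $\Omega_a$, summation by parts gives
\begin{equation}\label{iso}
\mathcal E(a)=\sum_{x\in\Omega_a}\ \sum_{y\sim x,\ y\notin\Omega_a}
c_{xy}\big(g(x)-g_*\big)\big(g(y)-g(x)\big)\le\kappa\,\ell(a)^2 .
\end{equation}

Put $h=2\kappa^2+1$, and let $0\le a_0\le R_0-h$. We let $a$ range over
$I=[a_0+\kappa^2,a_0+\kappa^2+1]$. All edges of the faces involved belong to the set
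$S$ of edges whose ends satisfy $a_0<\psi\le a_0+h$. A given face contributes for a set
of values of $a$ whose measure is at most the oscillation of $\psi$ on that face. The
Cauchy--Schwarz inequality therefore yields
$$\Big(\int_I\ell(a)\,da\Big)^2\le
C\sum_{e\in S}c_e|\nabla\psi(e)|^2\ \sum_{e\in S}c_e|\nabla g(e)|^2 .$$
The first sum is at most $h$, as one sees by summing along the lines of the unit
current. The second is at most $\mathcal E(a_0)-\mathcal E(a_0+h)$. With \eqref{iso},
we get
$$\mathcal E(a_0+h)\le C\big(\mathcal E(a_0)-\mathcal E(a_0+h)\big).$$
Thus $\mathcal E$ decreases by a fixed factor at each step of length $h$, and
$\mathcal E(R_0-2\kappa)\le Ce^{-R/C}$. Fix a neighbour $s'$ of $s$. The edge $ss'$ lies
in $\Omega_{R_0-2\kappa}$, so $|g_o(s)-g_o(s')|\le Ce^{-R/C}$ for every $o\in O$.
\end{proof}

For example, the surface of a cube of side $n$, divided into unit squares, has $R$ of
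order $\log n$. Its margin is polynomial in $1/n$ for all conductances in
$[\kappa^{-1},\kappa]$, although the sensors lie on a single small square. For a tube
made of $n$ stacked triangles, $R$ is of order $n$ and the margin is exponentially small.

\begin{remark}\rm
Planarity cannot be dropped, even for unit conductances. Join two copies of the
$n\times n$ grid by vertical edges; then $R=O(\log n)$. The potential of a unit current
between the two nodes above a site $x$ is $v$ on one layer and $-v$ on the other, where
$(2-\Delta_{\rm grid})v=e_x$. The maximum principle gives
$0\le v(y)\le(2/3)^{{\rm dist}(x,y)}$. For any $j$ sensors we may take $x$ far from all
of them. Their margin is therefore $O(e^{-cn/\sqrt j})$, with an absolute constant $c>0$.
\end{remark}

\begin{corollary}\label{cor:tutte}
Let $G$ be a $\kappa$-mesh whose outer face is a triangle. Place this face on an
equilateral triangle of side one, and every other node at the weighted barycentre of its
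neighbours. Then the smallest distance between two nodes lies between $e^{-CR}$ and
$Ce^{-R/C}$.
\end{corollary}

\begin{proof}
Let $O=\{o_0,o_1,o_2\}$ be the outer face. The functions $1,g_{o_1},g_{o_2}$ span the
functions harmonic outside $O$, so the drawing is an affine image of $\Psi$. The matrix
$\big(g_{o_i}(o_j)-g_{o_i}(o_0)\big)_{i,j=1,2}$ is the Gram matrix of the vectors
$e_{o_i}-e_{o_0}$ for the form $(-\Delta)^{-1}$. Its eigenvalues lie between
$1/(2\kappa^2)$ and $2\kappa^2$. Hence the affine map and its inverse have Lipschitz
constants at most $C$.
\end{proof}

\subsection{Several sources}

In this subsection $G$ is the square grid $\{1,\dots,n\}^2$, with conductances in
$[\kappa^{-1},\kappa]$ and $\kappa\ge4$. Distances are taken in the maximum norm. Let
$k\ge1$, $n\ge100k$ and $q=5k$, and let $O$ consist of $q$ consecutive nodes of one side.

\begin{lemma}\label{lem:far}
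If $u$ has at most $2k+1$ poles, then $|u(x)|\le(n/k)^{Ck}\max_O|u|$ at every node $x$
whose distance to the poles is at least $q$.
\end{lemma}

\begin{proof}
We may assume that $u$ is not constant. There is then a path from $x$ to a pole along which
$|u|\ge|u(x)|$. Let $B$ be its shortest initial segment of diameter $q-1$. Call a
$q\times q$ subgrid a \emph{box}. The path $B$ joins two opposite sides of some box, and
$O$ is a side of some box. Let $z_B$ and $z_O$ be the lower left corners of these boxes.

Choose $z$ uniformly in the square $[1,n-q+1]^2$. Join $z_O$ to $z_B$ by a lattice walk in
this square that stays within distance $2$ of the segments $[z_O,z]$ and $[z,z_B]$. Let $H$
be the union of the boxes whose lower left corners lie on the walk.

We claim that $H$ contains $q$ disjoint paths from $O$ to $B$. Remove fewer than $q$ nodes.
Each box still has an intact row and an intact column, and all its intact rows and columns
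lie in one component. Two consecutive boxes differ by a unit translation, so their union
has an intact row or column in the direction of that translation. Finally, $O$ meets every
row or every column of the first box, and $B$ does so in the last box. Thus $O$ is still
joined to $B$, and the claim follows from Menger's theorem.

Let $\gamma$ be one of these $q$ paths, chosen uniformly, so that
$\theta(y)\le\mathbb P(y\in H)/q$. Let $d(y)$ be the distance from $y$ to $\{z_O,z_B\}$. If
$y\in H$, one of the two segments passes within distance $Cq$ of $y$. This confines $z$ to
two sectors of angle at most $Cq/(q+d(y))$. Hence
$$\theta(y)\le\frac1q,\qquad
\sum_y\theta(y)^2\le\sum_y\frac{C}{(q+d(y))^2}\le C\log\frac nk .$$
We conclude by Theorem \ref{th:prop} with $m=2k+1$ and $\eta=1/5$.
\end{proof}

Call a set of at most $k$ nodes \emph{separated} if its nodes are at distance at least $50k$
from each other and from the boundary of the grid.

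\begin{theorem}\label{th:grid}
Let $F$ and $F'$ act on separated sets $S$ and $S'$, and generate the states $X$ and $X'$.
\begin{enumerate}
\item If $X_o=X'_o$ on $(0,T)$ for all $o\in O$ and some $T>0$, then $F=F'$ on $(0,T)$.
\item Assume that $F$ and $F'$ vanish after $T^0$ and that $\int\|F-F'\|_2\,dt\le A$. If
$\nu\ge2$ is an integer and $T-T^0\ge3\sqrt\kappa\,\nu n$, then
$$\max_{x\in V}\Big|\int(F_x-F'_x)\,dt\Big|\le\Big(\frac nk\Big)^{Ck}
\Big(\max_{o\in O}\|X_o-X'_o\|_{L^1(0,T)}+Ae^{-\nu}\Big).$$
In particular, if every node of $S$ and $S'$ emits a signal in $\mathcal A$ and the right
hand side is less than one, then $S=S'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w$ be supported on $S\cup S'$, and put $\Lambda=\langle w,\one\rangle$. We first prove
\begin{equation}\label{static}
\max|w|\le(n/k)^{Ck}\,\eps_0,\qquad\mbox{where}\quad
\eps_0=|\Lambda|+\max_{o\in O}|\langle g_o,w\rangle| .
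\end{equation}
Since $n\le(n/k)^k$, fixed powers of $n$ and factors $C^k$ can be absorbed into $(n/k)^{Ck}$.

Let $-\Delta u=w-\Lambda e_{o_0}$ and $u(o_0)=0$. By \eqref{recip} and $|g_o|\le\kappa q$, we
have $\max_O|u|\le Cq\eps_0$. Lemma \ref{lem:far} gives $|u|\le\eps_1:=(n/k)^{Ck}\eps_0$ at
all nodes whose distance to $S\cup S'\cup\{o_0\}$ is at least $q$.

By symmetry it suffices to bound $w(s)$ for $s\in S$. If $S'$ has a node $s'$ within distance
$2q+1$ of $s$, let $D$ be the square of centre $s$ and radius $3q+2$. Otherwise put $s'=s$ and
take the radius $q+1$. By separation, $u$ has no pole in $D$ except possibly $s$ and $s'$, and
$|u|\le\eps_1$ on the two outer layers of $D$.

On a row without poles, the equation $\Delta u=0$ expresses $u$ on the next row in terms of
this row and the previous one, with bounded coefficients. Starting from the top of $D$, we
obtain $|u|\le C^q\eps_1$ on all rows down to the highest row containing $s$ or $s'$, that row
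included. We proceed likewise from the other three sides. This bounds $u$ on $D$ outside the
interior of the rectangle with opposite corners $s$ and $s'$. Neither $s$ nor any neighbour of
$s$ lies in this interior. Therefore $|w(s)|=|\Delta u(s)|\le C^q\eps_1$, which proves
\eqref{static}.

The first assertion follows from \eqref{static} and Proposition \ref{prop:unique}. For the
second, comparison with unit conductances gives $\omega_2\ge2/(\sqrt\kappa\,n)$. So
$\tau=T-T^0$ satisfies $\tau\ge6\nu/\omega_2$ and $N(\nu/\tau)^2\le1$. Lemma \ref{lem:adj},
applied to $F-F'$ with $w=\int(F-F')\,dt$, gives
$$\eps_0\le3\max_{o\in O}\|X_o-X'_o\|_{L^1(0,T)}+Cn^2Ae^{-\nu}.$$
We insert this bound in \eqref{static}.
\end{proof}

\begin{remark}\label{rk:sharp}\rm
The exponent $Ck$ cannot be replaced by a number smaller than $2k-1$. Take unit conductances,
fix $k$ and let $n\to\infty$. Let $w$ be the horizontal finite difference of order $2k-1$ and
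step $50k$ of a unit mass at the centre. Its support is the union of two separated sets. The
functions $g_o$ are bounded by $q$ and harmonic away from the boundary. For such functions,
taking a difference at distance of order $n$ from the boundary gains a factor $O(1/n)$
\cite[Section 6.3]{LL}, and differences are again harmonic. Iterating, we get
$\langle g_o,w\rangle=O(n^{-(2k-1)})$. Lemma \ref{lem:slow} then provides two forcings whose
integrals differ by $w$ and whose records differ by $O(n^{-(2k-1)})$.
\end{remark}

\section{Identification}

We return to one source and three sensors $o_0,o_1,o_2$ on a face of a $\kappa$-mesh. Let $d_o$
be the measured records, and let $\phi$ and $\chi$ be as in section 3.

\medskip\noindent{\bf Algorithm}
\begin{enumerate}
\item Solve the two systems \eqref{adj} and store the points $\Psi(x)\in\mathbb R^2$.
\item Compute $\hat\Lambda=-N\int_0^T\dot\phi\,d_{o_0}$ and
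$p_i=\int_0^T\chi\,(d_{o_i}-d_{o_0})$ for $i=1,2$.
\item Return the node $x$ for which $\Psi(x)$ is closest to $(p_1,p_2)/\hat\Lambda$ in the
maximum norm.
\end{enumerate}

\begin{theorem}\label{th:alg}
Let $\lambda\in\mathcal A$ vanish after $T^0$ and satisfy $\int|\lambda|\le A$. Let
$0<\eps\le\eps^*/(12\kappa^2)$, and choose
$$\nu\ge\log\frac{\kappa^2NA}{\eps},\qquad
T-T^0\ge\nu\max\Big(\frac6{\omega_2},\sqrt N\Big).$$
If $\|d_o-X_o\|_{L^1(0,T)}\le\eps$ for the three sensors, the algorithm returns the source node.
\end{theorem}

\begin{proof}
Let $s$ be the source node and $\Lambda=\int\lambda$. We have $|g_o|\le\kappa^2$ and
$\eps^*\le\delta\le\kappa^2$, so $\eps\le1/12$. Lemma \ref{lem:adj} and \eqref{window} give
$$|\hat\Lambda-\Lambda|\le2\eps,\qquad |p_i-\Lambda g_{o_i}(s)|\le3\eps .$$
Hence $|\hat\Lambda|\ge1/2$, and
$$|p_i/\hat\Lambda-g_{o_i}(s)|\le2(3+2\kappa^2)\eps<6\kappa^2\eps\le\delta/2 .$$
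All other points $\Psi(x)$ are at distance at least $\delta$ from $\Psi(s)$.
\end{proof}

The first step is done once for a given network. It takes $O(N^{3/2})$ arithmetic operations by
nested dissection \cite{LRT}, and the last step takes $O(N)$. For comparison, the search in
\cite{CHK} takes $O(N^4)$. Once $s$ is known, the signal is the unique solution of the
deconvolution problem considered there.

\section{Conclusion}

For 3-connected networks, we characterized the triples of sensors that localize a source stably
for all conductances: they are the triples on a face of a plane drawing. With bounded local
geometry, the resistance diameter gives the logarithm of the critical noise level up to constants.
The same inequality for potentials handles $k$ separated sources on a heterogeneous grid with $5k$
sensors.

Our uniqueness results hold for all signals, but the stability results use their nonzero mean.
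The upper bounds on the margin are worst-case statements, obtained with slowly varying signals,
and we make no claim about the stability of the deconvolution. Stability for sources concentrated
near a nonzero frequency, and an efficient algorithm for many sources, remain to be studied.

\section*{Appendix: proof of Theorem \ref{th:prop}}

Let $\mu=\min_B|u|$ and fix $\eps>\max_O|u|$. We may assume that $\mu>\eps$. We shall prove
\eqref{prop} with $\eps$ in place of $\max_O|u|$, which is enough.

We first move the poles to large values of $|u|$. Let $f=-\Delta u$. At each pole $s$, attach a
pendant path $s=s_0,s_1,\dots,s_l$ with unit conductances, and set $u(s_j)=u(s)+jf(s)$. The pole
moves from $s$ to $s_l$. The network is still plane, $O$ is still on one face, and we replace
$\kappa$ by $\kappa+1$. Put
$$K=2\kappa^3,\qquad L=2K+2 .$$
Taking $l$ large, we may assume that $u>L\mu$ at the poles where $-\Delta u>0$, and $u<-L\mu$ at the
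other poles. In Steps 1 to 3 we fix $r\in[\eps,L\mu]$ and write $Z=\{|u|\le r\}$. This set contains
$O$ and no pole.

\medskip\noindent{\bf Step 1. Counting crossings.} A \emph{crossing} is a path in $Z$, possibly a
single node, that has a neighbour in $\{u>r\}$ and a neighbour in $\{u<-r\}$. Let
$\gamma_1,\dots,\gamma_j$ be disjoint crossings. Assume that each $\gamma_i$ is joined to $O$ by a
path $\pi_i$ in $Z$ which avoids the other crossings. We claim that
\begin{equation}\label{count}
j\le2m-2 .
\end{equation}

Add a node $*$ inside the face containing $O$, and join it to $O$. Stop each $\pi_i$ just before it
first meets $\gamma_i$, and contract these stopped paths into $*$. Contract each $\gamma_i$ to a
point. Contract also each component of $\{u>r\}$ and of $\{u<-r\}$; there are at most $m$ of them,
since each contains a pole. Every $\gamma_i$ is now adjacent to $*$, to a positive component and to a
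negative component. We obtain a simple bipartite planar graph with $3j$ edges and at most $j+m+1$
nodes. Euler's formula gives $3j\le2(j+m+1)-4$, which is \eqref{count}.

\medskip\noindent{\bf Step 2. There are few steep nodes.} Define
$$\sigma(x)=\max_{y\sim x}|u(y)-u(x)|,\qquad
\rho(x)=\eps+\min_\pi\sum_{y\in\pi\setminus\{x\}}\sigma(y),\qquad \rho^+=\rho+\sigma,$$
where $\pi$ ranges over the paths from $O$ to $x$. Then $\rho=\eps$ on $O$, $|u|\le\rho$ everywhere,
and $\rho(y)\le\rho^+(x)$ for $y\sim x$. Every node $y\ne x$ of a minimizing path to $x$ satisfies
$\rho^+(y)\le\rho(x)$.

Call $x$ \emph{steep at level $r$} if $\rho(x)\le r$ and $\sigma(x)>Kr$. Such a node lies in $Z$, so
$u$ is harmonic there. One of the differences $u(y)-u(x)$ has modulus $\sigma(x)$. By harmonicity,
another has the opposite sign and modulus at least $\sigma(x)/\kappa^3>2r$. Thus $\{x\}$ is a crossing.
The earlier nodes of a minimizing path to $x$ have $\rho^+\le r$, so they lie in $Z$ and are not steep.
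By \eqref{count}, at most $2m-2$ nodes are steep at level $r$.

\medskip\noindent{\bf Step 3. The area estimate.} Let $U=\{\rho^+\le r\}$. We claim that
\begin{equation}\label{area}
\sum_{x\in U}\sigma(x)^2\le48\kappa^3m\,r^2 .
\end{equation}

The nodes of $U$ and all their neighbours lie in $Z$. Decompose the current of $u$ into lines. Let
$\mathcal L$ be the set of lines that meet $U$, and let $\Phi$ be their total weight. We may assume
$\Phi>0$, since otherwise $\sigma=0$ on $U$. Each line $\ell\in\mathcal L$ descends from above $r$ to
below $-r$. Its part $\ell^\circ$ in $Z$ is therefore a crossing, along which $u$ varies by at most
$2r$. This crossing contains at least one edge.

Let $\varphi(e)\le i(e)$ and $\varphi(x)$ be the total weights of the lines of $\mathcal L$ through the
edge $e$ and the node $x$. Summing along these lines gives
\begin{equation}\label{drop}
\sum_{e\subset Z}\varphi(e)|\nabla u(e)|\le2r\Phi .
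\end{equation}
An edge with an end in $U$ lies in $Z$ and has $\varphi(e)=i(e)\ge|\nabla u(e)|/\kappa$. Hence
\begin{equation}\label{area1}
\sum_{x\in U}\sigma(x)^2\le4\kappa r\Phi .
\end{equation}
A line of $\mathcal L$ through a node $x\in Z$ uses an edge at $x$ contained in $Z$. Since
$\varphi(e)\le\kappa|\nabla u(e)|$, the Cauchy--Schwarz inequality and \eqref{drop} give
\begin{equation}\label{collide}
\sum_{x\in Z}\varphi(x)^2\le2\kappa\sum_{e\subset Z}\varphi(e)^2\le4\kappa^2r\Phi .
\end{equation}
For each $\ell\in\mathcal L$, choose a node of $\ell\cap U$ and a minimizing path $\pi_\ell$ from $O$ to
it. This path lies in $Z$, and the sum of $\sigma$ over its nodes is at most $r$. Since
$\varphi(x)\le\kappa^2\sigma(x)$, the lines of $\mathcal L$ that meet $\pi_\ell$ have total weight at
most $\kappa^2r$.

Say that two lines $\ell_1,\ell_2\in\mathcal L$ \emph{conflict} if $\ell_1^\circ$ meets $\ell_2^\circ$,
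or $\pi_{\ell_1}$ meets $\ell_2$, or $\pi_{\ell_2}$ meets $\ell_1$. In particular each line conflicts
with itself. Draw two lines of $\mathcal L$ independently, with probabilities proportional to their
weights. By \eqref{collide} and the bound just obtained, they conflict with probability at most
$6\kappa^2r/\Phi$.

On the other hand, by \eqref{count}, a family of pairwise non-conflicting lines has at most $2m-2$
members. We use the theorem of Motzkin and Straus \cite{MS}: in a graph with independence number
$\alpha$, two independent vertices drawn from the same distribution are equal or adjacent with
probability at least $1/\alpha$. It follows that $6\kappa^2r/\Phi\ge1/(2m-2)$, so
$\Phi\le12\kappa^2mr$. With \eqref{area1}, this proves \eqref{area}.

\medskip\noindent{\bf Step 4. Summing over scales.} Let $\eps\le r<\mu$. The path $\gamma$ starts at a
node where $\rho\le r$ and ends at a node where $\rho\ge|u|>r$. It therefore contains a node $x$ with
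$$\rho(x)\le r<\rho^+(x),$$
and such a node is not in $B$. Thus the values of $\theta$ at the nodes satisfying these inequalities add
up to at least one. By Step 2 and the assumption on $\theta$, the steep nodes contribute at most
$1-\eta$. The other nodes contribute at least $\eta$, and they satisfy $r<\rho^+(x)\le(K+1)r$.

Let $\eps\le a\le\mu/2$, and integrate over $r\in[a,2a)$. A node $x$ is counted for a set of values of
$r$ of measure at most $\sigma(x)$. We obtain
$$\eta a\le\sum_{x\in A_a}\theta(x)\sigma(x),\qquad A_a=\{x\notin B:\ a<\rho^+(x)\le La\}.$$
The Cauchy--Schwarz inequality and \eqref{area}, applied with $r=La$, give
$$\sum_{x\in A_a}\theta(x)^2\ge\frac{\eta^2}{48\kappa^3L^2m}.$$
Let $J$ be the number of integers $j\ge0$ such that $\eps L^j\le\mu/2$. The sets $A_{\eps L^j}$ are
disjoint, so
$$J\le48\kappa^3L^2\,\frac m{\eta^2}\sum_{x\notin B}\theta(x)^2 .$$
Since $\mu<2\eps L^J$, this proves \eqref{prop}. \hfill$\blacksquare$

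\end{document}
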